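\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Binary Rate Distortion With Side Information:\\ A Short Proof for the Asymmetric Correlation Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Sechelea, Cheng, Munteanu and Deligiannis gave a closed form for the Hamming rate distortion function of a uniform binary source when encoder and decoder both observe the output of a binary asymmetric correlation channel. Their proof, like the standard one, solves a constrained allocation of the distortion. We prove the formula, for all channel parameters and distortion levels, without any allocation problem: after noise is added to the source, one application of Fano's inequality gives the exact lower bound. For the same source with side information at the decoder only, we show directly that their achievable bound, built from binary auxiliary variables and time sharing, is tight, and that two of its four reconstruction functions suffice.
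\end{abstract}

\section{Introduction}
Side information lowers the rate needed to describe a source. If the correlation channel is asymmetric, one value of the side information is more reliable than the other, and an optimal code treats the two differently. The usual analysis therefore optimizes how the distortion is shared between them. We show that this step can be removed.

The setup is that of Sechelea \emph{et al.} \cite{SCMD}. The source is $X\sim\textit{Bernoulli}(1/2)$, and the side information $Y$ is produced by the channel
\begin{equation}
p(Y|X)=\begin{bmatrix} 1-a & a \\ b & 1-b \end{bmatrix},\qquad (a,b)\in[0,1]^2 .
\label{eq:channel}
\end{equation}
A binary reconstruction $\hat X$ has Hamming distortion $P(X\ne\hat X)$. Relabeling $Y$ turns $(a,b)$ into $(1-a,1-b)$, and relabeling all three variables turns it into $(b,a)$. Hence we lose nothing by assuming throughout that
\begin{equation}
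a+b\le 1,\qquad a\le b .
\label{eq:wlog}
\end{equation}
We consider (i) predictive coding, where both ends know $Y$, and (ii) Wyner-Ziv (WZ) coding, where only the decoder does.

The symmetric case $a=b$ is classical \cite{Berger,WZ}. For the Z-channel, $a=0$, the predictive function is due to Steinberg \cite{Steinberg}, and Deligiannis \emph{et al.} \cite{Zchannel} showed that the WZ function equals it. The main result of \cite{SCMD} is the predictive function for general $(a,b)$, stated as (\ref{eq:main}) below. That paper also derives an achievable WZ bound and conjectures that it is tight.

Formula (\ref{eq:main}) is an instance of reverse water-filling. Its standard proof splits the rate according to the value of $Y$ \cite{Gray}, inserts the Bernoulli rate distortion function for each value, and then proves that a particular split of the distortion is optimal. The last step is done with the Karush-Kuhn-Tucker conditions in \cite{SCMD}, and also in the recent treatment of parallel Bernoulli sources in \cite{Berman}. One can instead check the optimal split with tangent lines, but this still requires the separate bounds and a comparison of their slopes.

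Section II replaces these steps by one three-line chain of inequalities. We corrupt the source until no value of $Y$ predicts it with error probability below the water level, and apply Fano's inequality to the corrupted source. We have not found this proof in the literature, though its ingredients have precedents. Gray, Neuhoff and Shields \cite{GNS} compared sources through a coupling and the triangle inequality. Altering a problem until a classical inequality becomes tight is the idea of channel enhancement \cite{WSS}. Our achievability proof uses the textbook backward test channel \cite[Sec.~10.3.1]{CT}.

Sections III and IV treat the WZ case and are not needed for (\ref{eq:main}). The tightness shown in Section III also follows from a cardinality theorem of Jana \cite[Lemma~2.2]{Jana}, who credits its WZ case to Gu and Effros. We give a direct argument that does not use that theorem.

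\section{Source Coding with Side Information at Both Ends}
The predictive rate distortion function is
\begin{equation}
R_{X|Y}(d)=\inf_{p(\hat x|x,y):\ P(X\ne\hat X)\le d} I(X;\hat X|Y).
\end{equation}
Write $h$ for the binary entropy function and $z^+=\max(z,0)$. Let $w_y=P(Y=y)$ and $e_y=P(X\ne Y|Y=y)$, so that
\begin{align*}
w_0&=\frac{1-a+b}{2}, & e_0&=a^*=\frac{b}{1-a+b},\\
w_1&=\frac{1+a-b}{2}, & e_1&=b^*=\frac{a}{1+a-b},
\end{align*}
with $b^*=0$ if $w_1=0$. By (\ref{eq:wlog}) we have $a^*\le1/2$ and
\begin{equation}
b(1-b)-a(1-a)=(b-a)(1-a-b)\ge0,
\label{eq:order}
\end{equation}
which gives $b^*\le a^*$.

The choice $\hat X=Y$ has rate zero and distortion $D_{max}=E[e_Y]=(a+b)/2$. So let $0\le d<D_{max}$, and define the level $t\in[0,a^*)$ by
\begin{equation}
E\big[\min(e_Y,t)\big]=d .
\label{eq:level}
\end{equation}
Explicitly, $t=d$ if $d\le b^*$, and $t=(d-a/2)/w_0$ otherwise.

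\emph{Lower bound.} Take any $\hat X$ with $P(X\ne\hat X)\le d$. Whenever $X=Y$, flip $X$ with probability $(t-e_Y)^+/(1-e_Y)$, using fresh randomness. Otherwise leave $X$ alone. The resulting bit $X'$ satisfies
\begin{align*}
P(X'\ne Y|Y=y)&=e_y+(t-e_y)^+=\max(e_y,t),\\
P(X'\ne X)&=E\big[(t-e_Y)^+\big]=t-d,
\end{align*}
where the last step is (\ref{eq:level}). Hence $P(X'\ne\hat X)\le(t-d)+d=t<1/2$, and
\begin{align}
I(X;\hat X|Y)&\ge I(X';\hat X|Y)\nonumber\\
&\ge H(X'|Y)-H(X'\oplus\hat X)\nonumber\\
&\ge E\big[h(\max(e_Y,t))\big]-h(t).
\label{eq:converse}
\end{align}
The first line is data processing, since $X'$ and $\hat X$ are independent given $(X,Y)$. The other two are Fano's argument: $H(X'|\hat X,Y)\le H(X'\oplus\hat X)$, and $h$ increases on $[0,1/2]$.

Substituting the value of $t$ in (\ref{eq:converse}) proves ``$\ge$'' in the main result. \emph{For a uniform binary source, Hamming distortion, and any channel (\ref{eq:channel}) labeled as in (\ref{eq:wlog}),}
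\begin{equation}
R_{X|Y}(d)=
\begin{cases}
w_0h(a^*)+w_1h(b^*)-h(d),\\
\hspace{7em}\text{if } 0\le d\le b^*,\\[3pt]
w_0\Big[h(a^*)-h\Big(\dfrac{d-a/2}{w_0}\Big)\Big],\\
\hspace{7em}\text{if } b^*\le d\le D_{max},\\[3pt]
0,\hspace{6.2em}\text{if } d\ge D_{max}.
\end{cases}
\label{eq:main}
\end{equation}

\emph{Achievability.} Given $Y=y$, draw independent bits $V$ and $N$ with means $(e_y-t)^+/(1-2t)$ and $\min(e_y,t)$, respectively, and set
\begin{equation}
\hat X=Y\oplus V,\qquad X=\hat X\oplus N .
\label{eq:test}
\end{equation}
The bit $X\oplus Y=V\oplus N$ has conditional mean $e_y$. Indeed, $V=0$ if $e_y\le t$, and otherwise the mean is $t+(1-2t)E[V|Y=y]=e_y$. Thus $(X,Y)$ has the required law. The distortion is $E[N]=d$, and
\begin{equation*}
I(X;\hat X|Y)=E\big[h(e_Y)-h(\min(e_Y,t))\big].
\end{equation*}
This equals the last line of (\ref{eq:converse}), because $h(\min(e,t))+h(\max(e,t))=h(e)+h(t)$. The proof of (\ref{eq:main}) is complete. \hfill$\blacksquare$

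\medskip
The test channel (\ref{eq:test}) explains why the added noise costs nothing. Flips occur only for values of $Y$ at which no information is sent, so data processing is tight. They also occur only on correctly reconstructed symbols, so the two error probabilities add exactly.

The same proof works for any binary $X$ and any finite-valued $Y$. Let $g(y)$ be a most likely value of $X$ given $Y=y$, and put $g(Y)$ in place of $Y$ wherever $Y$ is compared with a bit or added to one. For $0\le d<E[e_Y]$, equation (\ref{eq:level}) has a solution $t<1/2$ by continuity, and $R_{X|Y}(d)$ equals the last line of (\ref{eq:converse}).

Note that the symmetric test channel runs from $\hat X$ to $X$. It is described in \cite{SCMD} with input $X$, and that description should be reversed. For $0<d<a=b<1/2$, the forward channel has rate $h(a+d-2ad)-h(d)$, which exceeds (\ref{eq:main}).

\section{Source Coding with Side Information at the Decoder Only}
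By the theorem of Wyner and Ziv \cite{WZ}, the rate distortion function in this case is
\begin{equation}
R_{WZ}(d)=\inf I(X;U|Y),
\label{eq:WZ}
\end{equation}
taken over finite-valued $U$ with $U\leftrightarrow X\leftrightarrow Y$ and functions $f$ with $P(X\ne f(U,Y))\le d$. The bound of \cite{SCMD} is built from the binary channels
\begin{equation}
p(U|X)=\begin{bmatrix}1-p & p\\ q & 1-q\end{bmatrix},
\label{eq:pq}
\end{equation}
where $p,q\ge0$ and, after relabeling $U$, $p+q\le1$.

\subsection{Rate of a Binary Auxiliary Variable}
The Markov chain gives $I(X;U|Y)=H(U|Y)-H(U|X)$. For the channel (\ref{eq:pq}), this is
\begin{align}
r(p,q)={}&w_0\,h\big((1-a^*)p+a^*(1-q)\big)\nonumber\\
&+w_1\,h\big(b^*p+(1-b^*)(1-q)\big)\nonumber\\
&-\tfrac12\big[h(p)+h(q)\big].
\end{align}

\subsection{Distortion of a Binary Auxiliary Variable}
When $U=Y$, their common value is a best guess of $X$, since $(1-a)(1-p)\ge bq$ and $(1-b)(1-q)\ge ap$. The two cases with $U\ne Y$ leave the four reconstruction functions of \cite{SCMD}, with the following distortions:
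\begin{align*}
\hat X&=U: & D_1&=(p+q)/2,\\
\hat X&=Y\lor U: & D_2&=\big(a+(1-a)p+bq\big)/2,\\
\hat X&=Y\land U: & D_3&=\big(b+ap+(1-b)q\big)/2,\\
\hat X&=Y: & D_4&=(a+b)/2.
\end{align*}
The least distortion is therefore $\mathcal D(p,q)=\min_i D_i$.

\subsection{Tightness of the Bound}
For $0\le d\le D_{max}$, put
\begin{equation}
R^*_{WZ}(d)=\min\{r(p,q):\ \mathcal D(p,q)\le d\}.
\label{eq:Rstar}
\end{equation}
The bound $R_{bound}$ of \cite{SCMD} is the lower convex envelope of this nonincreasing function. Equivalently, $R_{bound}(d)$ is the infimum of $E[r(p_T,q_T)]$ over finite random choices $(p_T,q_T)$ with $E[\mathcal D(p_T,q_T)]\le d$.

Suppose that $T$ is independent of $X$ and that $(T,U)\leftrightarrow X\leftrightarrow Y$. Conditioning on $T$ then preserves both the law of $(X,Y)$ and the chain $U\leftrightarrow X\leftrightarrow Y$, and
\begin{equation}
I(X;T,U|Y)=I(X;U|Y,T).
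\label{eq:share}
\end{equation}
Drawing $U$ through the channel $(p_T,q_T)$ and using $(T,U)$ as the auxiliary variable shows that $R_{WZ}\le R_{bound}$.

For the reverse inequality, take any $(U,f)$ admissible in (\ref{eq:WZ}). We pair up the letters of $U$, as in the classical decomposition of a centered law into centered two-point laws used for Skorokhod embedding. Let
\begin{equation*}
\Delta_u=P(U=u|X=0)-P(U=u|X=1).
\end{equation*}
These numbers sum to zero, so the positive ones sum to some $S$ and the negative ones to $-S$. If $\Delta_U=0$, put $T=\{U\}$. Otherwise choose a letter $v$ with $\Delta_v\Delta_U<0$ with probability $|\Delta_v|/S$, and let $T$ be the unordered pair $\{U,v\}$. For $\Delta_u>0>\Delta_v$,
\begin{multline*}
P(T=\{u,v\}|X=0)-P(T=\{u,v\}|X=1)\\
=\big(\Delta_u|\Delta_v|+\Delta_v|\Delta_u|\big)/S=0 .
\end{multline*}
The difference also vanishes for singletons, so $T$ is independent of $X$.

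Given $T$, the variable $U$ takes at most two values, so it is the output of some channel $(p_T,q_T)$. Since $T$ is generated from $U$ alone, (\ref{eq:share}) gives
\begin{equation*}
I(X;U|Y)=I(X;T,U|Y)=E[r(p_T,q_T)].
\end{equation*}
Moreover, $E[\mathcal D(p_T,q_T)]\le P(X\ne f(U,Y))\le d$. Thus, \emph{in the setup of Section I,}
\begin{equation}
R_{WZ}(d)=R_{bound}(d),\qquad 0\le d\le D_{max}.
\label{eq:tight}
\end{equation}

\section{Optimal Reconstruction and Rate Loss}
In the numerical evaluation of \cite{SCMD}, the minimum (\ref{eq:Rstar}) is attained with $\hat X=U$ or $\hat X=Y\lor U$. We prove that the other two functions can always be discarded.

The function $\hat X=Y$ is $Y\lor U$ with $U\equiv0$, that is, with $(p,q)=(0,1)$, which has rate zero. This choice also dominates $Y\land U$ when $a=0$, because then $D_3\ge D_4$.

Now let $a>0$ and $\theta=a/b\le1$. By (\ref{eq:order}), $\theta(1-a)\le1-b$. Replace the channel $(p,q)$ by
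\begin{equation*}
(p',q')=\theta\,(q,p)+(1-\theta)\,(0,1).
\end{equation*}
Decoding with $Y\lor U$ after this change is at least as accurate as decoding with $Y\land U$ before it:
\begin{equation*}
2D_2(p',q')=b+ap+\theta(1-a)q\le 2D_3(p,q).
\end{equation*}
To compare the rates, for $m,n\ge0$ let $J(m,n)$ be $m+n$ times the mutual information across (\ref{eq:pq}) under the input law proportional to $(m,n)$, with $J(0,0)=0$. The function $J$ is nonnegative and homogeneous of degree one. It is superadditive because mutual information is concave in the input law, and hence it is nondecreasing in each argument. Mutual information is also convex in the channel, and $r(0,1)=0$. Therefore
\begin{align*}
2r(p',q')&\le2\theta\, r(q,p)\\
&=\theta J(b,1-a)+\theta J(1-b,a)\\
&=J\big(a,\theta(1-a)\big)+J\big(\theta(1-b),\theta a\big)\\
&\le J(a,1-b)+J(1-a,b)=2r(p,q).
\end{align*}
Thus, \emph{for the uniform source under (\ref{eq:wlog}) and $0\le d\le D_{max}$,}
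\begin{equation}
R^*_{WZ}(d)=\min\{r(p,q):\ \min(D_1,D_2)\le d\}.
\end{equation}

By (\ref{eq:tight}), the gap $R_{bound}-R_{X|Y}$ evaluated in \cite{SCMD} is exactly the rate loss of WZ coding. That paper reports that the loss is largest for symmetric correlation, with maximum $0.0765$ bits at $a=b=0.227$. These are numerical findings, and we do not prove them here.

\section{Conclusion}
For a uniform binary source with Hamming distortion and a binary asymmetric correlation channel, the predictive rate distortion function follows from one corruption of the source, one use of Fano's inequality, and the backward test channel. The proof involves no derivatives, multipliers or optimization over distortion allocations. In the WZ case for the same source, binary auxiliary variables with time sharing are optimal, and two reconstruction functions suffice.

\end{document}
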